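\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title[The least stabilizing kernel]{The least stabilizing kernel for the heat equation with nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small the kernel $w$ can be if the condition $y(t,0)=\int_0^\pi wy\,dx$ is to stabilize $y_t=y''+cy$ at rate $\rho$. The second boundary condition is prescribed, in a class of two-point and integral conditions obeying a polynomial Hautus estimate. As $c+\rho\to\infty$, the least $L^2$-norm of $w$ is asymptotic to an explicit constant times $\sqrt{c+\rho}$, whereas the standard backstepping and modal kernels are exponentially large. All asymptotically minimal kernels have the same Bessel profile.
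\end{abstract}
\maketitle

\section{Introduction of the problem}

Consider the heat equation
\begin{equation}\label{eq}
\left\{\begin{array}{l}
y_t(t,x)-y''(t,x)-cy(t,x)=f(t,x,y(t,x)),\quad t>0,\ x\in(0,\pi),\\[2mm]
y(t,0)=\int_0^\pi w(x)y(t,x)\,dx,\qquad U(y(t))=0,\quad t>0,\\[2mm]
y(0,x)=y_o(x),\quad x\in(0,\pi),
\end{array}\right.
\end{equation}
where $c\in\R$ and the prescribed boundary form is
\begin{equation}\label{U}
U(y)=y^{(d)}(\pi)+a\,y^{(d)}(0)+\int_0^\pi g(x)y^{(d)}(x)\,dx+\alpha y(\pi).
\end{equation}
Here $d\in\{0,1\}$, the numbers $a,\alpha$ and the function $g\in L^2(0,\pi)$ are real, and $\alpha=0$ if $d=0$. The leading example is
\begin{equation}\label{Umain}
U(y)=y'(\pi)+y'(0)+\alpha y(\pi),\qquad \alpha>0.
\end{equation}

Munteanu \cite{M} regards the kernel $w$ itself as the control. For \eqref{Umain} and a given $\rho>0$, he builds from finitely many adjoint eigenfunctions a kernel for which the solutions of the linear equation ($f=0$) satisfy
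\begin{equation}\label{decay}
\|y(t)\|_{L^2}\le C_we^{-\rho t}\|y_o\|_{L^2},\qquad t\ge0.
\end{equation}
This point of view raises a question: \emph{how small can such a control be?} Property \eqref{decay} depends on $c$ and $\rho$ only through $\lambda:=c+\rho$. We denote by $\cW_\lambda$ the set of real $w\in L^2(0,\pi)$ for which it holds with some $C_w$. We look for the infimum over $\cW_\lambda$ of $\|w\|_{L^2}$, which is the operator norm of the feedback.

The quantitative results known to us give exponential bounds. The backstepping kernel of Smyshlyaev and Krstic \cite{SK} has norm $e^{(\pi+o(1))\sqrt\lambda}$, and Coron and Nguyen \cite{CN} obtained $e^{C\sqrt\lambda}$ for variable coefficients. Bounds of the latter type were proved for internal feedbacks in \cite{X,XXZ1}, and for Fredholm backstepping transformations in \cite{GHMXZ}. For a modal boundary feedback, the gain is bounded by $e^{C\sqrt\lambda\log\lambda}$ in \cite{XXZ2}. The kernel of \cite{M} has norm at least $e^{(2+o(1))\sqrt\lambda}$, by Proposition \ref{modal} below. In finite dimension, the choice of poles that keeps the gain small was studied by Mehrmann and Xu \cite{MX}.

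It turns out that the exponential growth is not needed. Let $t_0$ be the positive root of $t\tanh t=1$, and put
\begin{equation}\label{gamma}
\kappa:=\sinh t_0=1.5088\ldots,\qquad \gamma:=\frac\pi2(\kappa^2-1)=2.0054\ldots
\end{equation}
The number $1/\kappa=0.6627\ldots$ is the Laplace limit of Kepler's equation. If $U$ satisfies the Hautus-type estimate \eqref{H} below, we prove that
\[
\inf_{w\in\cW_\lambda}\|w\|_{L^2}^2\sim\frac{\gamma}{1+a^2}\,\lambda\qquad\text{as }\lambda\to\infty,
\]
and we find the limiting shape of all kernels that attain this asymptotics. The estimate \eqref{H} holds for \eqref{Umain} and for the Dirichlet, Neumann and Robin conditions. So the nonlocal condition \eqref{Umain} halves the squared cost of the local ones. We know of no earlier polynomial bound, even for local conditions. Unlike \cite{CN,X,XXZ1,GHMXZ,XXZ2}, we do not estimate the constant $C_w$.

The design prescribes the whole characteristic determinant, including its stable zeros, as a small perturbation of a combination of Bessel functions of order about $\pi\kappa\sqrt\lambda$. Three classical ideas are used. The determinant is realized by H\"ormander's $\bar\partial$-method for B\'ezout equations \cite{Ho}. The Laplace limit enters through an inequality of Kapteyn's type \cite[\S8.7]{W}. The lower bound uses a trace identity of the same family as Bode's sensitivity integral.

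Section \ref{s2} contains the theorems and their proofs. Section \ref{s3} treats further examples, including a closed formula in the Dirichlet case.

\section{Stabilization of the equation \eqref{eq} at least cost}\label{s2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,\pi)$, $\C_+$ for the upper half-plane, and $\mathcal H^2$ for its Hardy space. Functions on $(0,\pi)$ are extended by zero and identified with measures. We put $\hat\mu(k)=\int e^{ikx}d\mu(x)$, and $\cR$ denotes the reflection $x\mapsto\pi-x$. We often use the Phragm\'en--Lindel\"of principle: an entire function of exponential type at most $\sigma$, bounded by $A$ on $\R$, is bounded by $Ae^{\sigma|\Im k|}$ on $\C$.

Define the even entire functions
\[
P(k):=U(\cos kx),\qquad Q(k):=U(k^{-1}\sin kx).
\]
We assume that, for some $c_0>0$ and $r\ge0$,
\begin{equation}\label{H}
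|P(k)|+|Q(k)|\ge c_0(1+|k|)^{-r},\qquad k\in\C. \tag{H}
\end{equation}
For $d=1$ and $g=0$ we have $P\pm ik(Q-a)=(\alpha\pm ik)e^{\pm i\pi k}$. Multiplying these two relations gives
\begin{equation}\label{bez}
P^2+k^2Q(Q-2a)=\alpha^2+(1-a^2)k^2.
\end{equation}
Hence \eqref{H} holds with $r=2$ if $a^2=1$ and $\alpha\neq0$, in particular for \eqref{Umain}.

We begin with the linear equation. The function
\[
\phi(x,k):=Q(k)\cos kx-P(k)\frac{\sin kx}{k}=U\Big(\frac{\sin k(\cdot-x)}{k}\Big)
\]
satisfies $U(\phi(\cdot,k))=0$ and is bounded on $[0,\pi]\times\R$. For a finite measure $\mu$ on $[0,\pi]$, set
\[
\Delta_\mu(k):=\int\phi(x,k)\,d\mu(x).
\]
This is the determinant of the forms $\mu$ and $U$ on the solutions of $-y''=k^2y$. It is even and of exponential type at most $\pi$. On $\R$ it is bounded by a constant times the total variation of $\mu$. Note that $\Delta_{\delta_0}=Q$. Passing to exponentials, we get
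\begin{equation}\label{det}
2(-ik)^{1-d}e^{i\pi k}\Delta_\mu(k)=F_0(k)\hat\mu(k)+F_1(k)\widehat{\cR\mu}(k),
\end{equation}
where
\begin{align*}
F_0&:=(-ik)^{-d}e^{i\pi k}(P-ikQ)=1+ae^{i\pi k}+\widehat{\cR g}+\frac{i\alpha}k,\\
F_1&:=-(-ik)^{-d}(P+ikQ)=(-1)^{1-d}(a+e^{i\pi k}+\hat g)-\frac{i\alpha}ke^{i\pi k}.
\end{align*}
Put $\tilde a:=(-1)^{1-d}a$. Then
\begin{equation}\label{Flim}
F_0\to1,\qquad F_1\to\tilde a\qquad\text{uniformly as }\Im k\to+\infty.
\end{equation}
Moreover, $F_j=\hat\sigma_j$ in $\C_+$, where $\sigma_0,\sigma_1$ are real measures on $[0,\infty)$ with bounded densities beyond $\pi$. On $[0,\pi)$ they differ from $\delta_0$ and $\tilde a\delta_0$, respectively, by $L^2$-functions.

\begin{lemma}\label{gen}
Let $w\in L^2(0,\pi)$ be real, and let $\mathbb A_wy=-y''$ on
\[
\{y\in H^2(0,\pi):\ y(0)=\langle y,w\rangle,\ U(y)=0\}.
\]
Then $-\mathbb A_w$ generates an analytic semigroup. If $\Delta_{\delta_0-w}$ has no zero with $\Re k^2\le\lambda$, then $w\in\cW_\lambda$. If $w\in\cW_\lambda$, it has no zero with $\Re k^2<\lambda$.
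\end{lemma}

\begin{proof}
Put $\mu=\delta_0-w$. By variation of constants, the spectrum of $\mathbb A_w$ consists of the eigenvalues $k^2$ with $\Delta_\mu(k)=0$. Let $|k|$ be large and $\Im k\ge|k|/2$. We solve $(\mathbb A_w-k^2)y=h$ in the form
\[
y=y_1+c_1e^{ikx}+c_2e^{ik(\pi-x)},\qquad y_1(x)=\frac i{2k}\int_0^\pi e^{ik|x-\xi|}h(\xi)\,d\xi.
\]
We have $\|y_1\|\le C|k|^{-2}\|h\|$ and $|\mu(y_1)|+|k^{-d}U(y_1)|\le C|k|^{-3/2}\|h\|$. The forms $\mu$ and $(-ik)^{-d}U$ give a system for $c_1,c_2$ with the matrix
\[
\begin{pmatrix}\hat\mu&\widehat{\cR\mu}\\-F_1&F_0\end{pmatrix}\longrightarrow\begin{pmatrix}1&0\\-\tilde a&1\end{pmatrix}.
\]
The two exponentials have norm $O(|k|^{-1/2})$, so $\|y\|\le C|k|^{-2}\|h\|$. Thus a shift of $\mathbb A_w$ is sectorial of angle less than $\pi/2$. It is densely defined because $L^2$ is reflexive \cite[Proposition 2.1.1]{Ha}. The assertions follow, since the growth bound of an analytic semigroup equals its spectral bound.
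\end{proof}

The next lemma is the only one that uses \eqref{H}.

\begin{lemma}\label{inv}
There are an integer $p\ge1$ and $C>0$ with the following property. If $\Theta$ is even, entire of exponential type at most $\pi$, real on $\R$, and $k^p\Theta(k)$ is bounded on $\R$, then $\Theta=\Delta_v$ for a real $v\in L^2(0,\pi)$ with
\[
\|v\|\le C\sup_{k\in\R}|k^p\Theta(k)|.
\]
\end{lemma}

\begin{proof}
Let the supremum be $1$. The Phragm\'en--Lindel\"of principle and the maximum principle in the unit disc give
\[
|\Theta(k)|\le C(1+|k|)^{-p}e^{\pi|\Im k|}.
\]
By \eqref{Flim}, there is $h\ge1$ such that $|ikQ-P|\ge\frac12e^{\pi\Im k}$ for $\Im k\ge h$. Define
\[
(A,B)=\frac{(\overline Q,-\overline P)}{|P|^2+|Q|^2}\ \text{ if }0\le\Im k\le h,\qquad (A,B)=\frac{(ik,1)}{ikQ-P}\ \text{ if }\Im k\ge h+1.
\]
In between, take a smooth convex combination of the two expressions, with weights depending on $\Im k$. Extend $A,B$ as even functions. They are smooth and $QA-PB=1$. Hence
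\[
\bar\partial(\Theta A)=\omega P,\qquad\bar\partial(\Theta B)=\omega Q,\qquad\text{where }\omega:=\Theta\,(A\bar\partial B-B\bar\partial A).
\]
The function $\omega$ is odd and supported in the strip $|\Im k|\le h+1$. By \eqref{H}, $A$, $B$ and their first derivatives grow at most polynomially in this strip. So $|\omega|\le C(1+|k|)^{-4}$ if $p$ is large.

The area integral $\Gamma(k)=\frac1\pi\int_\C\omega(z)(k-z)^{-1}$ is even and solves $\bar\partial\Gamma=\omega$. Since $\int\omega=0$ and $k^2/(k-z)=k+z+z^2/(k-z)$, we have $|\Gamma(k)|\le C(1+|k|)^{-2}$. The functions $X=\Theta A-\Gamma P$ and $Y=\Theta B-\Gamma Q$ are even and entire, and $QX-PY=\Theta$. As $A+ikB=0$ for $\Im k\le-h-1$, we find
\[
|X+ikY|=|\Theta(A+ikB)-\Gamma(P+ikQ)|\le\frac{C}{1+|k|}\,e^{\pi\max\{0,-\Im k\}}.
\]
By the Paley--Wiener theorem, $X+ikY=\hat v$ with $v\in L^2(0,\pi)$ and $\|v\|\le C$. Taking even and odd parts gives $\Delta_v=QX-PY=\Theta$. Finally, replace $v$ by its real part.
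\end{proof}

The desired determinant will be built from the functions
\begin{equation}\label{S}
S_j(z):=\sqrt{\frac{\pi z}2}\,J_{j+1/2}(z)=\frac{z^{j+1}}{2^{j+1}j!}\int_{-1}^1e^{izt}(1-t^2)^jdt.
\end{equation}
We need the following classical facts, for which see \cite[\S\S3.3, 3.4, 13.74, 15.41]{W} and \cite{L}. For $x>0$ and $j\geq 1$,
\begin{gather}
S_j(x)=\Im\Big[e^{i(x-j\pi/2)}\sum_{l=0}^j\frac{(j+l)!}{l!\,(j-l)!}\Big(\frac i{2x}\Big)^l\Big],\label{B1}\\
|S_j(x)|\le Cj^{1/6},\qquad\text{and}\qquad|S_j(x)|\le2\ \text{ if }x\ge2j+1.\label{B2}
\end{gather}
All zeros of $S_j$ are real. Also $S_{j+1}(z)/S_j(z)=\sum_l2z/(z_l^2-z^2)$, the sum being over the positive zeros $z_l$ of $S_j$. So this quotient maps $\C_+$ into $\C_+$.

For $u>0$, the modified Bessel function $I_\nu(u)$ decreases in $\nu\ge0$ \cite[\S10.37]{NIST}, and $\sum_{j\in\mathbb Z}I_j(u)e^{jt_0}=e^{u\cosh t_0}$. Since $\cosh t_0=t_0\kappa$, it follows that
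\begin{equation}\label{B3}
|S_j(iu)|\le\sqrt{\pi u/2}\;I_j(u)\le\sqrt{\pi u/2}\;e^{t_0(\kappa u-j)}.
\end{equation}

Fix $n:=5p+7$. For large $K$, put $T:=K^{3/2}$ and $L:=\pi-1/T$. Let $\ell$ be the least integer with $\ell\ge\pi\kappa K$ and $\ell+n+d\equiv3\pmod4$. With $s^2=k^2-K^2$, define
\begin{equation}\label{model}
\begin{gathered}
W(s):=S_{\ell+1}(Ls)S_{n-1}(s/T)+S_\ell(Ls)S_n(s/T),\\
\Delta^*(k):=s^{d-1}W(s),\qquad D(k):=k^{1-d}\Delta^*(k).
\end{gathered}
\end{equation}
The function $s^{d-1}W(s)$ is even in $s$. So $\Delta^*$ is an even entire function of $k$, real on $\R$ and of type at most $\pi$. Until the end of the proof of Theorem \ref{main}, constants $C$ do not depend on $K$, and $o(1)$ refers to $K\to\infty$.

\begin{lemma}\label{mod}
Put $\varrho(k):=\sqrt K\,\big((|k|+K)/T\big)^n$. For large $K$:
\begin{itemize}
\item[(a)] $|\Delta^*(k)|+|D(k)|\le C\min\{1,\varrho(k)\}$ for $k\in\R$;
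\item[(b)] $\displaystyle\int_\R\big|D(k)-\sin(\pi k+d\pi/2)\big|^2dk=(\pi\gamma+o(1))K^2$;
\item[(c)] $|\Delta^*(k)|\ge(|k|+K)^{-1}e^{\pi|\Im k|-CK\log K}$ if $\Re k^2\le K^2-1$.
\end{itemize}
\end{lemma}

\begin{remark}
The order $\ell$ is just large enough for \eqref{B3} to cancel the exponential growth at $|k|<K$. The factors of fixed order $n-1$ and $n$ make $\Delta^*$ small at low frequencies. This will pay for the polynomial loss in Lemma \ref{inv}.
\end{remark}

\begin{proof}
(a) For real $k$, either $s$ is real, or $s$ is imaginary and $|s|\le K$. By \eqref{B2} and \eqref{B3}, the factors $S_\ell(Ls)$ and $S_{\ell+1}(Ls)$ are $O(\sqrt K)$. The other two factors are $O(|s/T|^n)$. This gives the bound $C\varrho$. For $|k|\le4K$ we have $\varrho\le C$. For $|k|\ge4K$, all four factors are bounded by \eqref{B2}, and so are $k/s$ and $1/s$.

(b) Fix $\varepsilon>0$ and let $k=K^2x$ with $x\ge\varepsilon$. All errors below are uniform in such $x$. We have $s=k-(1+o(1))/(2x)$. In \eqref{B1}, the quotient $(j+l)!/(j-l)!$ is at most $(j^2+j)^l$, and it is asymptotic to $j^{2l}$ for fixed $l$. By dominated convergence,
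\[
S_j(Ls)=\sin\Big(Ls-\frac{j\pi}2+\frac{\pi\kappa^2}{2x}\Big)+\frac{o(1)}x,\qquad j=\ell,\ \ell+1.
\]
Similarly, $S_j(s/T)=\sin(s/T-j\pi/2)+o(1)/x$ for $j=n-1,n$. The addition formula and the congruence for $\ell$ give
\[
D(k)=\sin\Big(\pi k+\frac{d\pi}2+\frac\gamma x\Big)+\frac{o(1)}x.
\]
By the Riemann--Lebesgue lemma, the integral over $|k|\ge\varepsilon K^2$ equals
\[
2K^2\int_\varepsilon^\infty\Big(1-\cos\frac\gamma x\Big)dx+o(K^2).
\]
By (a), the remaining part is at most $C\varepsilon K^2$. Let $\varepsilon\to0$ and use $\int_0^\infty(1-\cos(\gamma/x))\,dx=\pi\gamma/2$.

(c) The quotient $W(s)/(S_\ell(Ls)S_{n-1}(s/T))$ maps $\C_+$ into $\C_+$, so $W$ has no zero in $\C_+$. By (a), $|W|\le C_1$ on $\R$. Hence
\[
E(s):=\log C_1+\pi\Im s-\log|W(s)|
\]
is nonnegative and harmonic in $\C_+$. Keeping only $0<t<1$ in \eqref{S}, we get
\[
|S_j(iu)|\ge\frac{e^{u-1}\min\{1,u\}^{j+1}}{2^{j+1}(j+1)!},\qquad u>0.
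\]
The two terms of $W(iu)$ have the same argument. Therefore $E(iu)\le CK\log K$ for $u\ge1$.

If $\Re k^2\le K^2-1$, we may choose $s$ with $|s|\ge1$ and $\pi/4\le\arg s\le3\pi/4$. Harnack's inequality gives $E(s)\le CE(i|s|)\le CK\log K$. It remains to note that $\Im s\ge|\Im k|$ and $|s|\le|k|+K$.
\end{proof}

We can now describe the kernel. Take $K=\sqrt{\lambda+1}$. The first goal is a measure $\mu^\sharp$ of the right size whose determinant differs from $\Delta^*$ by a function of smaller exponential type.

By Lemma \ref{mod}(b) and the Paley--Wiener theorem,
\[
2(-ik)^{1-d}e^{i\pi k}\Delta^*(k)=\hat\nu(k),\qquad\nu=\delta_0+(-1)^{1-d}\delta_{2\pi}+\nu_0,
\]
with a real $\nu_0\in L^2(0,2\pi)$. Since $\Delta^*$ is even, $|\nu_0|$ is symmetric about $\pi$. Plancherel's identity then gives
\begin{equation}\label{nu}
\int_0^\pi\nu_0^2\,dx=(\gamma+o(1))K^2.
\end{equation}
Fix $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[-\frac12,\frac12]$, and put
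\[
\beta:=\theta\nu=\delta_0+\theta\nu_0,\qquad\eta:=\big(\delta_0-T\mathbf 1_{(0,1/T)}\big)^{*n}.
\]
By scaling, $\|\eta-\delta_0\|=O(\sqrt T)=o(K)$. We have $\hat\beta=\frac1{2\pi}\hat\theta*\hat\nu$ and $\varrho(k-t)\le(1+|t|)^n\varrho(k)$. So Lemma \ref{mod}(a) and the definition of $\eta$ give
\begin{equation}\label{be}
|\hat\beta|+|\hat\eta|\le C\min\{1,\varrho\}\quad\text{on }\R.
\end{equation}

Let $\sigma_1'$ be the restriction of $\sigma_1$ to $[0,\frac12)$. Solving a Volterra equation of the second kind, we find a real $\iota\in\delta_0+L^2(0,\frac12)$ with $\sigma_0*\iota=\delta_0$ on $[0,\frac12)$. Neither $\sigma_1'$ nor $\iota$ depends on $K$. Set
\[
\mu_1:=\frac{\tilde a}{1+a^2}(\beta-\eta),\qquad\mu_0:=\iota*(\beta-\sigma_1'*\mu_1),\qquad\mu^\sharp:=\mu_0+\cR\mu_1.
\]
The measures $\mu_0$ and $\mu_1$ are supported in $[0,2]$ and $[0,1]$. By \eqref{be}, the convolution of $\beta$ or $\eta$ with a fixed $L^2$-function is bounded in $L^2$. Hence
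\begin{equation}\label{sharp}
\Big\|\mu^\sharp-\delta_0-\frac{\theta\nu_0+\tilde a\,\cR(\theta\nu_0)}{1+a^2}\Big\|=o(K).
\end{equation}

Let $b:=\Delta_{\mu^\sharp}-\Delta^*$. On $[0,\frac12)$ we have
\[
\sigma_0*\mu^\sharp+\sigma_1*\cR\mu^\sharp=\sigma_0*\mu_0+\sigma_1'*\mu_1=\beta=\nu.
\]
By \eqref{det}, for fixed $K$ it follows that $e^{i\pi k}b(k)=O(e^{-\Im k/2})$ in $\Im k\ge1$. Thus the even function $b$ has type at most $\pi-\frac12$. It is $O(K)$ on $\R$, by \eqref{nu}, \eqref{sharp} and Lemma \ref{mod}(a). Also $|\widehat{\mu^\sharp}|\le C\varrho$ on $\R$, by \eqref{be}. Using \eqref{det} once more, we obtain
\begin{equation}\label{b}
|b(k)|\le CKe^{(\pi-\frac12)|\Im k|}\ \text{ on }\C,\qquad|kb(k)|\le C(1+|k|)\varrho(k)\ \text{ on }\R.
\end{equation}

It remains to remove the low frequencies of $b$. With $\tau:=K^{5/4}$ and $M:=\lceil K^{9/8}\rceil$, put
\[
\chi(k):=\Big[1-\Big(\frac{\sin(k/\tau)}{k/\tau}\Big)^{2n}\Big]^M.
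\]
The type of $\chi$ is $2nM/\tau$, which is less than $\frac14$ for large $K$. On $\R$ we have $0\le\chi\le1$ and $1-\chi\le M\min\{1,\tau/|k|\}^{2n}$. By \eqref{b} and the choice of $n$,
\[
\sup_\R|k^p(1-\chi)b|\le CM\sqrt K\,\tau^p(\tau/T)^n\le CK^{-1/8}.
\]
Lemma \ref{inv} gives a real $v$ with $\Delta_v=(1-\chi)b$ and $\|v\|=o(1)$. Our kernel is
\begin{equation}\label{kernel}
w_\lambda:=\delta_0-\mu^\sharp+v\in L^2(0,\pi),\qquad\text{for which}\qquad\Delta_{\delta_0-w_\lambda}=\Delta^*+\chi b.
\end{equation}

\begin{theorem}\label{main}
Let $U$ have the form \eqref{U} and satisfy \eqref{H}. Then $w_\lambda\in\cW_\lambda$ for large $\lambda$, and
\begin{equation}\label{asym}
\lim_{\lambda\to\infty}\frac{\|w_\lambda\|^2}\lambda=\lim_{\lambda\to\infty}\ \inf_{w\in\cW_\lambda}\frac{\|w\|^2}\lambda=\frac\gamma{1+a^2}.
\end{equation}
Moreover, every family $w=w(\lambda)\in\cW_\lambda$ with $\|w\|^2/\lambda\to\gamma/(1+a^2)$ satisfies $\|w-w^*_\lambda\|=o(\sqrt\lambda)$, where
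\[
w^*_\lambda(x):=\frac{\lambda}{1+a^2}\Big[G(\lambda x)+\tilde a\,G\big(\lambda(\pi-x)\big)\Big],\qquad G(x):=\sqrt{\frac\gamma x}\,J_1(2\sqrt{\gamma x}).
\]
\end{theorem}

\begin{remark}
Asymptotically minimal kernels thus concentrate in boundary layers of width $1/\lambda$. Since $G(0)=\gamma>0$, the limiting profile is a positive feedback next to the actuator. We do not claim that $w_\lambda^*$ itself stabilizes the equation.
\end{remark}

\begin{proof}
\emph{Step 1: the upper bound.} By \eqref{nu} and \eqref{sharp},
\[
\|w_\lambda\|^2\le\Big(\frac{\gamma}{1+a^2}+o(1)\Big)\lambda.
\]
Let $\Re k^2\le\lambda$. By \eqref{b} and Lemma \ref{mod}(c),
\[
|\chi b/\Delta^*|\le|\chi(k)|\,(|k|+K)\,e^{CK\log K-|\Im k|/2}.
\]
There is $\varepsilon_0>0$, depending only on $n$, such that $|\chi|\le e^{-M}$ for $|k|\le\varepsilon_0\tau$. For $|k|\ge\varepsilon_0\tau$ we have $|\Im k|\ge|k|/2$ and $|\chi(k)|\le e^{|\Im k|/4}$. In both cases the right-hand side is less than $1$ for large $K$. By \eqref{kernel} and Lemma \ref{gen}, $w_\lambda\in\cW_\lambda$.

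\smallskip
\emph{Step 2: stability makes the determinant small on the imaginary axis.} From now on $K=\sqrt\lambda$. Let $w\in\cW_\lambda$ be any kernels with $\|w\|=O(K)$, along a sequence $\lambda\to\infty$. Then $\Delta:=\Delta_{\delta_0-w}$ has no zero in $|k|<K$. For $\Im z\ge0$ and $k=z+iK$, put
\[
\Psi(z):=\frac{\Delta(k)}{Q(k)}=1-\frac{F_0\hat w+F_1\widehat{\cR w}}{F_0+e^{i\pi k}F_1}(k).
\]
Let $\tilde w(x):=e^{-Kx}(w(x)+\tilde aw(\pi-x))$. By \eqref{Flim}, the function $1-\Psi$ belongs to $\mathcal H^2$, and differs from the transform of $\tilde w$ by $o(K)$ in this space. The Cauchy--Schwarz inequality in $\R^2$ gives $\int_0^{\pi/2}\tilde w^2\le(1+a^2)\|w\|^2$. Hence
\begin{equation}\label{N}
N:=\frac1{2\pi}\int_\R|\Psi-1|^2dx\le(1+a^2)\|w\|^2+o(K^2).
\end{equation}
We claim that
\begin{equation}\label{claim}
-u\log|\Psi(iu)|\ge(\gamma-o(1))K^2\quad\text{uniformly for }K^{9/8}\le u\le K^{7/4}.
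\end{equation}

By the Riesz representation theorem, a nonnegative superharmonic function in $\C_+$ is the sum of a nonnegative multiple of $\Im z$ and an integral of
\[
\cG(z,\zeta):=\frac1{2\Im\zeta}\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|
\]
against a positive measure in $\zeta\in\overline{\C_+}$. For real $\zeta$, the kernel is understood as its limit $\Im z/|z-\zeta|^2$. With $h=\Im\zeta$, a direct computation gives
\[
\cG(iu,\zeta)=\frac1{2h}\operatorname{artanh}\frac{2uh}{|\zeta|^2+u^2}=\frac1{2h}\operatorname{arsinh}\frac{2uh}{|\zeta^2+u^2|}.
\]
In particular,
\begin{equation}\label{G}
\frac u{|\zeta|^2+u^2}\le\cG(iu,\zeta)\le\frac u{|\zeta^2+u^2|},\qquad\cG(iu,\zeta)\le\cG(iu,ih).
\end{equation}

Let $R:=K\cosh t_0$ and $A:=\sup_\R|\Delta|=O(K)$. The function $\Delta(\sqrt{\zeta^2+R^2})$ is entire in $\zeta$, of type at most $\pi$, and bounded by $A$ on $\R$. Therefore
\[
q(\zeta):=\log A+\pi\Im\zeta-\log\big|\Delta\big(\sqrt{\zeta^2+R^2}\big)\big|
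\]
is nonnegative and superharmonic in $\C_+$. Since $|\Delta(0)|\le A$, we have $q(iR)\ge\pi R$. The representing measure of $q$ is carried by the set $\{|\zeta^2+R^2|\ge K^2\}$, which contains $\R$. On this set,
\begin{align*}
\cG(iR,\zeta)&\le\frac1{2h}\operatorname{arsinh}\frac{2Rh}{K^2}\le\frac{t_0}{\kappa K}&&\text{if }h\ge\kappa K,\\
\cG(iR,\zeta)&\le\frac1h\operatorname{artanh}\frac hR\le\frac{t_0}{\kappa K}&&\text{if }h\le\kappa K.
\end{align*}
Indeed, the first bound decreases in $h$, the second increases, and both equal $t_0/(\kappa K)$ at $h=\kappa K$. On the same set, \eqref{G} gives $|\zeta|^2\cG(iR,\zeta)\le CK$. By the lower bound in \eqref{G}, for every $Y>0$,
\[
\cG(iR,\zeta)\le\Big(\frac{t_0Y}{\kappa K}+\frac{CK}Y\Big)\cG(iY,\zeta).
\]
The same comparison holds for the term $\Im\zeta$. Consequently,
\[
\pi R\le q(iR)\le\Big(\frac{t_0Y}{\kappa K}+\frac{CK}Y\Big)q(iY).
\]
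Take $Y=\sqrt{(u+K)^2+R^2}=(1+o(1))u$. Since $R=t_0\kappa K$, we get
\[
u\,q(iY)\ge(\pi\kappa^2-o(1))K^2.
\]
On the other hand, \eqref{det} and \eqref{Flim} give $\log|Q(i(u+K))|\ge\pi(u+K)-C\log K$. So
\[
q(iY)\le\frac{\pi R^2}{2u}+C\log K-\log|\Psi(iu)|.
\]
As $R^2=(1+\kappa^2)K^2$, the last two estimates prove \eqref{claim}.

\smallskip
\emph{Step 3: the lower bound.} Let $\cP$ denote the Poisson integral in $\C_+$, and put
\[
V:=\tfrac12\cP[|\Psi|^2]-\tfrac12-\log|\Psi|=\tfrac12\cP[|\Psi-1|^2]+\Re(\Psi-1)-\log|\Psi|.
\]
This function is superharmonic. It is nonnegative because $\cP[|\Psi|^2]\ge|\Psi|^2$. Since $\Psi-1\in\mathcal H^2$, we have $u|\Psi(iu)-1|^2\to0$ as $u\to\infty$ with $K$ fixed. The second expression for $V$ therefore gives the trace identity
\[
\lim_{u\to\infty}uV(iu)=N.
\]
By \eqref{G}, it follows that $V=\int\cG(\cdot,\zeta)\,d\mathfrak m(\zeta)$, where $\mathfrak m$ has total mass at most $N$.

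For fixed $\frac98\le e_1<e_2\le\frac74$, let $\operatorname{av}$ denote the mean over $K^{e_1}\le u\le K^{e_2}$ with respect to $du/u$. The integral $\int_0^\infty(u\cG(iu,ih)-1)_+\,du/u$ is finite and independent of $h>0$, and it vanishes for $h=0$. Hence
\[
\operatorname{av}\big(u\cG(iu,\zeta)\big)\le1+C/\log K\qquad\text{for all }\zeta\in\overline{\C_+}.
\]
Together with \eqref{claim}, this gives
\begin{equation}\label{chain}
(\gamma-o(1))K^2+\tfrac12\operatorname{av}\big(u\cP[|\Psi|^2](iu)\big)\le\operatorname{av}\big(uV(iu)\big)\le(1+o(1))N.
\end{equation}
In particular, $N\ge(\gamma-o(1))K^2$. With \eqref{N} and Step 1, this proves \eqref{asym}.

\smallskip
\emph{Step 4: the shape.} Suppose that $\|w\|^2/\lambda\to\gamma/(1+a^2)$. Then $N=(\gamma+o(1))K^2$.

First use \eqref{chain} with $(e_1,e_2)=(\frac98,\frac54)$. For these $u$ and $|\zeta|>K^{3/2}$, we have $u\cG(iu,\zeta)=o(1)$ by \eqref{G}. Hence
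\begin{equation}\label{mass}
\mathfrak m\{|\zeta|\le K^{3/2}\}=(\gamma+o(1))K^2,\qquad\mathfrak m\{|\zeta|>K^{3/2}\}=o(K^2).
\end{equation}
The boundary values of $V$ are $\frac12(|\Psi|^2-1)-\log|\Psi|\ge\frac12(|\Psi|-1)^2$. By Fatou's theorem, $\mathfrak m\ge\frac1{2\pi}(|\Psi|-1)^2dx$ on $\R$. So $\int_{|x|>K^{3/2}}(|\Psi|-1)^2dx=o(K^2)$.

Next use \eqref{chain} with $(e_1,e_2)=(\frac32,\frac74)$. For these $u$,
\[
u\cP[|\Psi|^2](iu)\ge\frac1{2\pi}\int_{|x|\le K^{3/2}}|\Psi|^2dx,
\]
so this integral is $o(K^2)$ as well.

Put $\Psi_K(z):=\Psi(K^2z)$. We have shown that $|\Psi_K|-1\to0$ in $L^2(\R)$. Hence $\cP[|\Psi_K|^2]\to1$ locally uniformly. The kernels $\cG(\cdot,\zeta)$ are uniformly bounded in $L^1_{\rm loc}(\C_+)$, so \eqref{mass} gives $V(K^2z)\to\gamma\Im z/|z|^2$ in this space. Therefore $\log|\Psi_K|\to\log|e^{-i\gamma/z}|$ in $L^1_{\rm loc}(\C_+)$.

Functions in $\mathcal H^2$ vanish at $i\infty$. So the only weak limit point of the bounded family $1-\Psi_K$ in $\mathcal H^2$ is $1-e^{-i\gamma/z}$. This function is $\hat G(z)$, as the power series of $G$ shows, and
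\[
\int_0^\infty G^2dx=\frac1{2\pi}\int_\R|1-e^{-i\gamma/x}|^2dx=\gamma=\lim N/K^2.
\]
The convergence is therefore strong. With $G_\lambda(x):=\lambda G(\lambda x)$, this means that $\|\tilde w-G_\lambda\|=o(K)$. Since $\|(1-e^{-Kx})G_\lambda\|=o(K)$, we get
\[
\langle w,w_\lambda^*\rangle=\frac{\langle w+\tilde a\cR w,G_\lambda\rangle}{1+a^2}=\frac{\gamma\lambda}{1+a^2}+o(\lambda).
\]
Both $\|w\|^2$ and $\|w_\lambda^*\|^2$ have this same asymptotics. Hence $\|w-w^*_\lambda\|^2=o(\lambda)$.
\end{proof}

For comparison, we estimate the kernels that act only on the slow modes. For \eqref{Umain}, the positive zeros $k_1<k_2<\cdots$ of $Q$ satisfy $j-1<k_j\le j$; see \cite{M}. Let $v_j$ be the corresponding adjoint eigenfunctions, that is,
\[
-v_j''=k_j^2v_j,\qquad v_j(0)+v_j(\pi)=0,\qquad v_j'(\pi)+\alpha v_j(\pi)=0.
\]
The kernel of \cite{M} lies in the span of $v_1,\dots,v_J$ with $J=\sqrt\lambda+O(1)$.

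\begin{proposition}\label{modal}
Let $U$ be given by \eqref{Umain} and let $J=\sqrt\lambda+O(1)$. There is $c_1>0$ such that, for large $\lambda$, every $w\in\cW_\lambda\cap\operatorname{span}\{v_1,\dots,v_J\}$ satisfies
\[
\|w\|\ge c_1\lambda^{-1/2}e^{2\sqrt\lambda}.
\]
\end{proposition}

\begin{proof}
Green's formula gives $(k^2-k_j^2)\Delta_{v_j}(k)=-v_j'(0)Q(k)$. Hence
\[
\Delta_{\delta_0-w}(k)=Q(k)\prod_{j=1}^J\frac{k^2-z_j}{k^2-k_j^2}
\]
for some $z_j\in\C$, and $\Re z_j\ge\lambda$ by Lemma \ref{gen}. At $k=0$ this gives $C(1+\|w\|)\ge(2+\alpha\pi)\lambda^J/(J!)^2$. Stirling's formula completes the proof.
\end{proof}

The small kernels also stabilize the semilinear equation locally.

\begin{theorem}\label{nonlin}
Let $U$ be as in Theorem \ref{main}, let $\rho>0$, and let $w\in\cW_{c+\rho}$; for large $c+\rho$ one may take the kernel \eqref{kernel}. Assume that $f$ is measurable, $f(t,x,0)=0$, and
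\[
|f(t,x,y)-f(t,x,z)|\le C(|y|+|z|)^{m-1}|y-z|\qquad\text{for some }1<m<5.
\]
Then there are $\delta,C'>0$ such that, for $\|y_o\|\le\delta$, equation \eqref{eq} has a global mild solution with $\|y(t)\|\le C'e^{-\rho t}\|y_o\|$. It is unique among the mild solutions for which $\|y(t)\|+t^{1/4}\|y(t)\|_\infty$ is bounded on bounded time intervals.
\end{theorem}

\begin{proof}
Put $\underline t=\min\{t,1\}$ and
\[
[y]:=\sup_{t>0}e^{\rho t}\big(\|y(t)\|+\underline t^{1/4}\|y(t)\|_\infty\big).
\]
Analyticity, \eqref{decay} and the inequality $\|y\|_\infty\le C\|y\|^{3/4}\|y\|_{H^2}^{1/4}$ give $[e^{t(c-\mathbb A_w)}y_o]\le C\|y_o\|$. Moreover,
\[
\|f(t,\cdot,y(t))-f(t,\cdot,z(t))\|\le C\,\underline t^{-(m-1)/4}e^{-m\rho t}([y]+[z])^{m-1}[y-z].
\]
Since $0<(m-1)/4<1$, the Duhamel term has Lipschitz constant $C\varepsilon^{m-1}$ on the ball $[y]\le\varepsilon$. The contraction principle gives the solution and the estimate. Gronwall's lemma gives uniqueness.
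\end{proof}

\section{Further examples of boundary conditions}\label{s3}

We check \eqref{H} in some other cases.

\begin{itemize}
\item[1)] Let $a^2\ne1$. Then \eqref{H} holds if and only if $P$ and $Q$ have no common zero. Indeed, outside a horizontal strip the estimate follows from \eqref{Flim}. Inside the strip,
\[
(\pm ik)^{-d}(P\pm ikQ)=e^{\pm i\pi k}+a+o(1)\qquad\text{as }|k|\to\infty,
\]
and the periodic functions $e^{\pm i\pi k}+a$ have no common zero. On the other hand, a common zero of $P$ and $Q$ is a zero of every $\Delta_\mu$. So, for $a^2\ne1$, Theorem \ref{main} applies whenever every decay rate is attainable at all. This covers the Dirichlet, Neumann and Robin conditions at $\pi$, for which the limit \eqref{asym} is $\gamma$.

\item[2)] For the condition $y'(0)=y'(\pi)+\alpha y(\pi)$ of \cite[Section 3]{M}, we have $d=1$ and $a=-1$. If $\alpha\ne0$, then \eqref{H} follows from \eqref{bez}, and the limit is $\gamma/2=1.0027\ldots$, as for \eqref{Umain}. The profile $w_\lambda^*$ is odd about $\pi/2$ here, and even for \eqref{Umain}. If $\alpha=0$, then $P(0)=Q(0)=0$, and $\cW_\lambda$ is empty for $\lambda>0$.

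\item[3)] For the condition $y(\pi)=\vartheta\int_0^\pi y\,dx$ with $\vartheta\in\R$, also from \cite[Section 3]{M}, we have $d=a=0$. A common zero $k\ne0$ of $P$ and $Q$ would satisfy $(\vartheta\mp ik)e^{\pm i\pi k}=\vartheta$. Multiplying these two equalities gives $k=0$. Also, $P(0)=1-\vartheta\pi$ and $Q(0)=\pi-\vartheta\pi^2/2$ do not vanish together. By 1), the limit is $\gamma$ for every $\vartheta$.

\item[4)] For $y(\pi)=0$ there is a closed formula. Let $K=\sqrt{\lambda+1}$, and let $\ell$ be the least multiple of $4$ with $\ell\ge\pi\kappa K+\log K$. Then
\begin{equation}\label{dir}
w(x)=\frac2\pi\sum_{j=1}^\infty(-1)^jj\,\frac{S_\ell\big(\pi\sqrt{j^2-K^2}\big)}{\sqrt{j^2-K^2}}\,\sin jx
\end{equation}
belongs to $\cW_\lambda$ for large $\lambda$, and $\|w\|^2\sim\gamma\lambda$.

To see this, put $D(k)=kS_\ell(\pi s)/s$, with $s^2=k^2-K^2$. For $|s|\le K$, \eqref{S} and \eqref{B3} give $|D|\le\sqrt2\,|S_\ell(i\pi K)|\le C$. For real $|s|\ge K$, \eqref{B2} gives $|D|\le CK^{1/6}$. So the range $|k|\le4K$ contributes only $O(K^{4/3})$ to the integral in Lemma \ref{mod}(b), and the rest of its proof is unchanged. By the Paley--Wiener theorem,
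\[
D(k)=\sin\pi k-\int_0^\pi w(x)\sin k(\pi-x)\,dx=k\Delta_{\delta_0-w}(k)
\]
for a real $w$ with $\|w\|^2\sim\gamma\lambda$. Taking $k=j$ gives \eqref{dir}. All zeros of $S_\ell(\pi s)/s$ are real, so all eigenvalues of $\mathbb A_w$ are real and at least $\lambda+1$.

With $\ell=0$, formula \eqref{dir} gives the backstepping kernel of \cite{SK}. Its first coefficient has modulus $2\sinh(\pi\sqrt\lambda)/(\pi\sqrt\lambda)$.
\end{itemize}

\section{Conclusions}

For the boundary forms \eqref{U} that satisfy \eqref{H}, the least $L^2$-norm of a kernel giving the decay rate $\rho$ is asymptotic to $\sqrt{\gamma(c+\rho)/(1+a^2)}$. The nearly minimal kernels are asymptotically unique. The saving comes from moving stable eigenvalues as well as unstable ones: for \eqref{Umain}, a kernel made only of the slow modes must be exponentially large.

These results concern the norm of the feedback. They give no bound on the constant $C_w$ in \eqref{decay} or on the radius $\delta$ in Theorem \ref{nonlin}. Conditions whose leading part involves interior points, such as $y(x_0)=0$ with $0<x_0<\pi$, are not covered.

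\end{document}
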